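\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\saw}[1]{\langle #1\rangle}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Relu}{ReLU}

\begin{document}

\begin{center}
{\bf\Large The Price of Continuity and Stability\\[2pt] in (Deep) ReLU Approximation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.3cm}

\begin{abstract}
\noindent
The best approximation rates of deep ReLU networks are obtained with weights that depend discontinuously on the target. This article studies what is lost when the dependence must be continuous or stable, for all target functions at once. The benchmark is the error of best approximation by univariate networks of width $W$ and depth $L$ with bounded weights.

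In $L_p$, $1\le p\le 2$, one continuous choice of the weights of a network with $O(W^2L^2\log W)$ parameters matches this benchmark on every function, up to a constant factor and an exponentially small term. No continuous method of any kind does so with a smaller order of parameters. For $2<p<\infty$ the same holds up to a logarithm. Thus, at fixed width, continuity squares the number of parameters, and it never costs more than half of the approximation order.

In the uniform norm, a near-best method whose Lipschitz constants stay bounded needs exponentially many parameters. This gives explicit classes on which deep networks beat every such method exponentially. If the Lipschitz constants may grow polynomially, then networks of polynomial size suffice.

\medskip
\noindent{\bf AMS subject classification:} 41A25, 41A46, 41A65, 46B85, 68T07\\
{\bf Key Words:} ReLU networks, near-best approximation, continuous selection, stability, manifold widths
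\end{abstract}

\section{Introduction}

An approximation rate for neural networks is usually proved by showing that good weights exist. A numerical method has to do more. It must assign weights to each target function, and a small change of the target should not make them jump. For deep ReLU networks the two tasks are known to differ. Yarotsky \cite{Y} proved that networks of fixed width and depth $L$ approximate Lipschitz functions on $[0,1]$ with error $O(L^{-2})$, whereas no continuous choice of $N$ parameters has a better order than $N^{-1}$ \cite{DHM}. See \cite{YZ,DHP} for other smoothness classes.

Daubechies, DeVore, Foucart, Hanin and Petrova \cite{DDFHP} argued that the real interest of depth lies outside such classes. They exhibited compositions of splines, self-similar functions and Fourier-like sums that deep networks capture far more efficiently than free knot splines do. Their paper ends, in its \S8, with the problem of finding reasonable procedures that give near-best network approximations to an \emph{arbitrary} target. They propose two meanings of reasonable. The strong one is that the map from targets to parameters and the map from parameters to functions are Lipschitz, with constants independent of the size of the network. The weak one is that these maps are continuous.

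The example of Lipschitz functions shows that either requirement has a cost. It does not show how large the cost can be, because on that class one can fall back on linear interpolation. To compete with deep networks on every target, interpolation needs exponentially many nodes. It is therefore conceivable that, for some targets, the whole exponential advantage of depth is an effect of instability.

We show that this happens under the strong requirement in the uniform norm, and that it does not happen under the weak one. Take as benchmark the networks of a fixed, sufficiently large width and of depth $L$ with bounded weights. They have about $L$ parameters. To match their error on every target, up to a constant factor and an additive term $2^{-L}$, one needs the following numbers of parameters.
\begin{center}
\begin{tabular}{llll}
\hline
requirement & space & parameters & \\
\hline
continuity & $L_p$, $1\le p\le2$ & of order $L^2$ & Theorem \ref{T:cont}\\
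continuity & $L_p$, $2<p<\infty$ & between $L^2$ and $L^2\log L$ & Theorem \ref{T:cont}\\
bounded Lipschitz constants & $C[0,1]$ & exponential in $L$ & Theorem \ref{T:exp}\\
polynomial Lipschitz constants & $C[0,1]$ & polynomial in $L$ & Theorem \ref{T:poly}\\
\hline
\end{tabular}
\end{center}
The upper bounds are attained by ReLU networks, and the lower bounds hold for all methods. Our main result, Theorem \ref{T:cont}, covers all sufficiently large widths and depths. For $p\le2$ it says that continuity multiplies the parameter count $W^2L$ by a factor of exact order $L\log W$. At bounded depth the loss is thus only logarithmic. At bounded width, the doubling of the order found by Yarotsky is the most that discontinuity can gain on any class of functions.

The closest earlier work is that of Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW}. They combine the Johnson--Lindenstrauss lemma with Kirszbraun's theorem to show that, in a Hilbert space, stable methods attain the entropy numbers of any compact set. We use their encoder. Their decoder is an abstract Lipschitz extension, with no bound on the size of a network that would produce its values. Our main task is to decode with a network whose size is only proportional to the length of the encoding. Averaging nearby networks with a partition of unity would cost $L^3$ parameters at fixed width. Instead we interlace them on a very fine scale, so that only one is evaluated at each point. On the negative side, it is known that best approximation by shallow networks cannot be made continuous \cite{KKV}, and there are lower bounds in terms of entropy \cite{CDPW,PW}. With bounded weights these give only polynomial gaps. Our exponential gap comes from finding an expander graph among simple sawtooth functions and applying a theorem of Naor \cite{N}.

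Like \cite{DDFHP}, we treat only univariate functions and assume full access to the target. We do not claim that the weights can be computed quickly. The sharp count is for bounded weights, and Remark \ref{R:unbounded} gives a weaker polynomial bound without this restriction.

\section{Preliminaries and notation}

A ReLU network of width $W$ and depth $L$ produces the function
$$
A^{(L)}\circ\Relu\circ A^{(L-1)}\circ\cdots\circ\Relu\circ A^{(0)}
$$
on $[0,1]$. Here $A^{(0)}:\R\to\R^W$, $A^{(l)}:\R^W\to\R^W$ for $0<l<L$, and $A^{(L)}:\R^W\to\R$ are affine, and $\Relu$ applies $t\mapsto t_+$ to each coordinate. We call all coefficients of these maps, including the biases, \emph{weights}. For $W,L\ge2$ their number is $n(W,L)\asymp W^2L$. The set of functions so produced is $\Upsilon^{W,L}$, and $\Upsilon^{W,L}_B$ is the subset obtained with weights in $[-B,B]$. These sets increase with $W$ and $L$. We work with $B=1$; Remark \ref{R:B} covers other bounds.

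The space $X$ is $L_p[0,1]$, $1\le p<\infty$, or $C[0,1]$. Its norm is $\|\cdot\|$, and $\sigma(f,\mathcal Y):=\inf_{S\in\mathcal Y}\|f-S\|$.

\begin{definition}
A \emph{method} with $N$ parameters is a pair of maps $a:X\to\R^N$ and $M:\R^N\to X$. It is \emph{$(\kappa,\eps)$-near-best} for a set $\mathcal Y\subset X$ if
$$
\|f-M(a(f))\|\le\kappa\,\big(\sigma(f,\mathcal Y)+\eps\big),\qquad f\in X.
$$
It is \emph{$\Gamma$-stable}, $\Gamma\ge1$, if for some norm on $\R^N$ the product of the Lipschitz constants of $a$ and $M$ is at most $\Gamma$.
\end{definition}

After rescaling the norm, $\Gamma$-stability means that both constants are at most $\sqrt\Gamma$. It is thus the notion used in \cite{DDFHP,CDPW}.

Throughout, $W,L\ge2$, $0<\eps\le1/2$, $\log=\log_2$, and
\begin{equation}\label{E:h}
\Lambda:=(W+1)^{L+1},\qquad h:=W^2L\,\big(L\log W+\log(1/\eps)\big).
\end{equation}
Every function in $\Upsilon_1^{W,L}$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. The letters $c,C$ denote positive absolute constants, and $C_p$ depends only on $p$. We write $\med$ for the median of three numbers and $\saw{t}$ for the distance from $t$ to $\Z$. The hat function $H(x):=2\saw{x}=2x_+-4(x-\frac12)_+$, $x\in[0,1]$, has the iterates
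\begin{equation}\label{E:saw}
H^{\circ k}(x)=2\saw{2^{k-1}x}.
\end{equation}

It is convenient to describe narrow networks as programs. A \emph{program} has real registers $y=(y_1,\dots,y_\nu)$, which initially hold the inputs or zero. It runs through a fixed list of instructions $y_i\leftarrow\alpha(y)$ or $y_i\leftarrow\alpha(y)_+$, where $\alpha$ is affine with all coefficients in $[-1,1]$, and returns one register. A program with input $x$ and $T$ instructions is a network of width $2\nu$ and depth $T$: layer $t$ holds the numbers $(\pm y_i)_+$ after $t$ instructions. Each weight of this network is $0$, $\pm1$, or plus or minus a coefficient of the program.

All our programs use a number of registers bounded by an absolute constant. They are therefore networks of width $W_*$, where $W_*$ is a sufficiently large absolute constant. The operations $\max$, $\min$, $\med$ and $|\cdot|$ take $O(1)$ instructions. Multiplication by a constant of modulus at most $2^k$, $k\ge1$, takes $O(k)$ instructions, by repeated doubling. By \eqref{E:saw}, so does the evaluation of $\saw{t}$ for $0\le t\le2^k$.

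The \emph{code} of a string $\beta\in\{0,1\}^\ell$ is the number $\omega(\beta):=\sum_{i=1}^\ell\beta_i4^{-i}\in[0,1/3]$. The next statement says that one program can imitate every network of a given size, once it is handed a code. Its proof is deferred to the appendix.

\begin{proposition}\label{P:univ}
There are an integer $2\le\ell\le Ch$ and a program with at most $Ch$ instructions, computing a function $U:\R^2\to[-\Lambda,\Lambda]$, such that the set
$$
\cD:=\{U(\cdot,\omega(\beta)):\ \beta\in\{0,1\}^\ell\}
$$
has the following property. In the norm of $C[0,1]$, each element of $\Upsilon_1^{W,L}$ is within $\eps$ of an element of $\cD$, and each element of $\cD$ is within $\eps$ of an element of $\Upsilon_1^{W,L}$.
\end{proposition}

For each $g\in\cD$ we fix a string $\beta(g)$ that produces it, and write $\omega(g)$ for its code. We also put
\begin{equation}\label{E:rho}
\rho(f):=\dist(f,\cD)+\eps,
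\end{equation}
so that $\rho(f)\le\sigma(f,\Upsilon_1^{W,L})+2\eps$.

\section{Continuity multiplies the number of parameters by $L\log W$}

\begin{theorem}\label{T:cont}
Let $X=L_p[0,1]$, $1\le p<\infty$.

{\bf (i)} There is a continuous map that assigns to each $f\in X$ the weights, all in $[-1,1]$, of a network of width $W_*$ and depth $T$ whose output $A(f)$ satisfies
$$
\|f-A(f)\|\le C_p\big(\sigma(f,\Upsilon_1^{W,L})+\eps\big).
$$
Here $T\le Ch$ if $p\le2$, and $T\le C_p\,h\log h$ if $p>2$.

{\bf (ii)} Let $W\ge W_*$, $L\ge C$ and $\eps\le W^{-3L}$. If a method $(a,M)$ with $N$ parameters is $(\kappa,\eps)$-near-best for $\Upsilon_1^{W,L}$ and $a$ is continuous, then
$$
N\ge c\,\kappa^{-1}W^2L^2\log W.
$$
This also holds for $X=C[0,1]$.
\end{theorem}

For $\eps=W^{-3L}$ we have $h=4W^2L^2\log W$, and the network in (i) has $O(T)$ weights. The two bounds then agree for $p\le2$. Part (ii) is a short consequence of known results, and the substance of the theorem is (i).

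In \S\ref{S:sketch} we attach to each $f$, in a continuous way, a short list of good approximants from $\cD$. In \S\ref{S:proof} we turn this list into one network.

\subsection{Sketches}\label{S:sketch}

In this subsection $\cD$ may be any nonempty subset of $X$ with at most $2^\ell$ elements, $\ell\ge2$, and $\rho$ is defined by \eqref{E:rho}.

\begin{definition}
Let $\phi:X\to\R^D$ be continuous and $R\ge1$. For $g\in\cD$, let $O_g$ be the largest open subset of $\R^D$ such that
\begin{equation}\label{E:Og}
\phi(f)\in O_g\quad\Longrightarrow\quad\|f-g\|\le R\rho(f).
\end{equation}
We call $\phi$ an \emph{$R$-sketch} of length $D$ if the sets $O_g$ cover $\phi(X)$.
\end{definition}

\begin{lemma}\label{L:sketch}
In $L_p$, $1\le p\le2$, there is a $65$-sketch of length at most $C\ell$. In $L_p$, $2<p<\infty$, there is a $C_p$-sketch of length at most $C_p\,\ell\log\ell$.
\end{lemma}

\noindent{\bf Proof:}
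Suppose that $0<\theta\le1$ and that $\psi$ maps $X$ into a Euclidean space, with
\begin{equation}\label{E:psi}
|\psi(f)-\psi(f')|\le K\|f-f'\|^\theta\ \text{ on }X,\qquad
|\psi(g)-\psi(g')|\ge\|g-g'\|^\theta\ \text{ on }\cD.
\end{equation}
We claim that $(\psi,\rho)$ is an $R$-sketch with $R=1+(4K)^{1/\theta}$. Fix $f_0\in X$ and a nearest point $g_0\in\cD$. Let $f$ satisfy $|\psi(f)-\psi(f_0)|<K\eps^\theta$ and $|\rho(f)-\rho(f_0)|<\eps$, and let $g\in\cD$ be nearest to $f$. Since $\eps\le\rho(f)$, we have $\rho(f_0)\le2\rho(f)$, and hence
$$
\|g-g_0\|^\theta\le|\psi(g)-\psi(g_0)|\le K\big(\rho(f)^\theta+\eps^\theta+\rho(f_0)^\theta\big)\le4K\rho(f)^\theta .
$$
Thus $\|f-g_0\|\le R\rho(f)$. This shows that $(\psi(f_0),\rho(f_0))\in O_{g_0}$ and proves the claim.

As in \cite{CDPW}, the Johnson--Lindenstrauss lemma and Kirszbraun's extension theorem give the following fact.
\begin{itemize}
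\item[(JLK)] If $F$ is a set of at most $2^m$ points in a Hilbert space, $m\ge1$, then there is a $2$-Lipschitz map from that space into a Euclidean space of dimension at most $Cm$ that does not decrease distances between points of $F$.
\end{itemize}
For $p\le2$, Schoenberg's theorem (see \cite[Chapter 8]{BL}) provides a map $\iota$ from $L_p$ into a Hilbert space with $|\iota(f)-\iota(f')|=\|f-f'\|^{p/2}$. Composing $\iota$ with the map (JLK) for $F=\iota(\cD)$ gives \eqref{E:psi} with $\theta=p/2$ and $K=2$. Then $R\le65$. The case $p>2$ is treated in the appendix. \hfill$\Box$

\begin{lemma}\label{L:list}
Suppose that there is an $R$-sketch of length $D$, and let each $g\in\cD$ carry a label $\omega(g)\in\R^s$. Then there are continuous maps $\lambda_j:X\to[0,1]$ and $\omega_j:X\to\R^s$, $j=0,\dots,D$, with $\sum_j\lambda_j=1$ and the following properties. Each $\omega_j(f)$ is a label times a number in $[0,1]$. If $\lambda_j(f)>0$, then $\omega_j(f)=\omega(g)$ for some $g\in\cD$ with $\|f-g\|\le R\rho(f)$.
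\end{lemma}

\noindent{\bf Proof:}
The set $Z:=\phi(X)\subset\R^D$ has covering dimension at most $D$. By Ostrand's theorem \cite[Theorem 3.2.4]{E}, there are relatively open sets $V_{j,g}\subset O_g\cap Z$, $0\le j\le D$, $g\in\cD$, that cover $Z$ and are pairwise disjoint for each fixed $j$. Let $(\chi_{j,g})$ be a continuous partition of unity on $Z$ with $\chi_{j,g}=0$ outside $V_{j,g}$. Put $\chi_j:=\sum_g\chi_{j,g}$; at each point this sum has at most one nonzero term. With $\tau:=1/(2D+2)$, define
$$
\lambda_j(f):=\frac{(\chi_j-\tau)_+}{\sum_i(\chi_i-\tau)_+},\qquad
\omega_j(f):=\sum_g\min\{1,\chi_{j,g}/\tau\}\,\omega(g),
$$
where the functions on the right are evaluated at $\phi(f)$. The denominator is positive because $\max_i\chi_i\ge2\tau$. If $\lambda_j(f)>0$, then $\chi_{j,g}>\tau$ for exactly one $g$. For this $g$ we have $\omega_j(f)=\omega(g)$ and $\phi(f)\in O_g$, so \eqref{E:Og} applies. \hfill$\Box$

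\subsection{Proof of Theorem \ref{T:cont}}\label{S:proof}

\noindent{\bf Proof of (i):}
Apply Lemmas \ref{L:sketch} and \ref{L:list} to the set $\cD$ of Proposition \ref{P:univ}, with the codes as labels. Let
$$
k:=\lceil\log(D+1)+p\log(4\Lambda/\eps)\rceil,\qquad\delta:=2^{-k},
$$
so that $\delta\le((D+1)\delta)^{1/p}\le\eps/(4\Lambda)$. For $f\in X$ we write $\lambda_j,\omega_j,\rho$ for the values at $f$, and we put $\tau_j:=\sum_{i<j}\lambda_i$. Define the free knot spline
$$
\Omega_f(t):=\omega_0+2^k\sum_{j=1}^D(\omega_j-\omega_{j-1})\big[(t-\tau_j)_+-(t-\tau_j-\delta)_+\big]
$$
and the approximant
\begin{equation}\label{E:A}
A(f)(x):=U\big(x,\ \Omega_f(H^{\circ k}(x))\big).
\end{equation}
The inner function repeats one pattern and its mirror image many times, much like the self-similar functions of \cite[\S5]{DDFHP}. At each point it tells $U$ which network to imitate.

Formula \eqref{E:A} is a program with $O(k+D+h)$ instructions, which gives the stated bounds on $T$. The only coefficients that depend on $f$ are $\omega_0$, the differences $\omega_j-\omega_{j-1}$ and the knots $\tau_j$. (The second term in the bracket is computed as $((t-\tau_j)_+-\delta)_+$.) These coefficients lie in $[-1,1]$ and are continuous in $f$.

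It remains to estimate the error. Choose $S\in\Upsilon_1^{W,L}$ with $\|f-S\|\le\rho$. From now on $j$ runs over the indices with $\lambda_j>\delta$. The intervals $I_j:=[\tau_j+\delta,\tau_{j+1}]$ are disjoint, their total length is at least $1-(D+1)\delta$, and $\Omega_f=\omega_j$ on $I_j$. By Lemma \ref{L:list}, on the set
$$
E_j:=\{x\in[0,1]:\ H^{\circ k}(x)\in I_j\}
$$
the function $A(f)$ coincides with some $g_j\in\cD$ that satisfies $\|f-g_j\|\le R\rho$. Choose $S_j\in\Upsilon_1^{W,L}$ uniformly within $\eps$ of $g_j$. Then $|S-S_j|$ is $2\Lambda$-Lipschitz and has norm at most $(R+2)\rho$.

Let $e_j$ be the step function whose value on each dyadic interval of length $\delta$ is the minimum of $|S-S_j|$ there. Then
$$
|S-A(f)|\le e_j+2\Lambda\delta+\eps\qquad\text{on }E_j.
$$
The function $H^{\circ k}$ maps each of these dyadic intervals affinely onto $[0,1]$, so $E_j$ occupies exactly the fraction $|I_j|$ of each of them. Therefore
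$$
\sum_j\int_{E_j}e_j^p=\sum_j|I_j|\int_0^1e_j^p\le\big((R+2)\rho\big)^p.
$$
The complement of $\bigcup_jE_j$ has measure at most $(D+1)\delta$, and $|S-A(f)|\le2\Lambda$ there. Altogether,
$$
\|f-A(f)\|\le\rho+(R+2)\rho+2\Lambda\delta+\eps+2\Lambda\big((D+1)\delta\big)^{1/p}\le(R+5)\rho .
$$
Since $\rho\le\sigma(f,\Upsilon_1^{W,L})+2\eps$, this proves (i). \hfill$\Box$

\medskip
\noindent{\bf Proof of (ii):}
Let $\mathcal K$ be the set of $1$-Lipschitz functions on $[0,1]$ that are bounded by $1$. Ou, Schenkel and B\"olcskei \cite{OSB} proved that, when $W$ and $L$ exceed an absolute constant,
\begin{equation}\label{E:OSB}
\sup_{f\in\mathcal K}\ \inf_{S\in\Upsilon_1^{W,L}}\|f-S\|_{C[0,1]}\le\frac{C}{W^2L^2\log W}.
\end{equation}
On the other hand, every method with continuous $a$ has error at least $1/(16N)$ on $\mathcal K$. A bound of this order is known \cite{DHM,S}, and we recall the argument.

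Let $\varphi_1,\dots,\varphi_{2N}$ be the hat functions with slopes $\pm1$ on the $2N$ equal subintervals of $[0,1]$. Each has integral $1/(16N^2)$. For a unit vector $v\in\R^{N+1}$, let $P_v$ be the polynomial of degree at most $N$ with coefficients $v$. The $N$-th largest of the numbers $|P_v(1)|,\dots,|P_v(2N)|$, call it $m(v)$, is positive. Hence
$$
f_v:=\sum_{i=1}^{2N}\med\big(-1,P_v(i)/m(v),1\big)\,\varphi_i\in\mathcal K
$$
is an odd continuous function of $v$, and $\|f_v\|\ge\|f_v\|_{L_1}\ge1/(16N)$. By the Borsuk--Ulam theorem, $a(f_v)=a(-f_v)$ for some $v$. One of the functions $\pm f_v$ then has error at least $1/(16N)$.

Since $\eps\le W^{-3L}\le(W^2L^2\log W)^{-1}$, comparison with \eqref{E:OSB} proves (ii). \hfill$\Box$

\subsection{Consequences}

Fix $W\ge W_*$ and write $\sigma_m(f):=\sigma(f,\Upsilon_1^{W,m})$. Taking $L=m$ and $\eps=2^{-m}$ in Theorem \ref{T:cont} gives a statement within a single family of networks.

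\begin{corollary}\label{C:rates}
Let $1\le p\le2$. For every sufficiently large $N$ there is a continuous selection of weights, with outputs $A_N(f)\in\Upsilon_1^{W,N}$, such that
$$
\|f-A_N(f)\|\le C\big(\sigma_m(f)+2^{-m}\big),\qquad m=\lfloor c(W)\sqrt N\rfloor,\quad f\in L_p[0,1].
$$
For $2<p<\infty$ the same holds with $N/\log N$ under the square root and constants depending on $p$.
\end{corollary}

The maps $A_N$ do not depend on any model class. For $p\le2$, on every class on which deep networks have the rate $m^{-r}$, these maps have the rate $N^{-r/2}$. The class $\mathcal K$ shows that the factor $1/2$ cannot be improved in general.

\begin{remark}\label{R:B}
For $B\ge1$, the homogeneity of ReLU gives $\Upsilon_B^{W,L}\subset B^{L+1}\Upsilon_1^{W,L}$. Apply Theorem \ref{T:cont}(i) to $B^{-L-1}f$ with tolerance $B^{-L-1}\eps$, and multiply the output by $B^{L+1}$. This proves (i) for the benchmark $\Upsilon_B^{W,L}$, with $\log(BW)$ in place of $\log W$ in \eqref{E:h}. The same applies to Theorem \ref{T:poly} below.
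\end{remark}

\begin{remark}\label{R:unbounded}
For $p\le2$ and targets with $|f|\le1$, the price stays polynomial with no bound on the weights at all. Truncating the elements of $\Upsilon^{W,L}$ to $[-1,1]$ takes one more layer and does not increase the error. The truncated class has pseudo-dimension at most $V:=CW^2L^2\log(WL)$ \cite{BHLM}. By \cite{Ha}, it contains an $\eps$-net $\cD$ in $L_p$ with $\log\#\cD\le CV\log(1/\eps)$. Label each $g\in\cD$ by its vector of weights and apply Lemmas \ref{L:sketch} and \ref{L:list}. Let $g_j$ be the output of the network with weights $\omega_j(f)$. Then $\sum_j\lambda_j(f)g_j$ is within $65\rho(f)$ of $f$. Placing these networks one after another as in \cite[\S4]{DDFHP}, with one neuron for $x$ and two for the running sum, gives width $W+3$, depth at most $CLV\log(1/\eps)$, and continuous weights. At fixed width the depth is $O(L^3\log L\,\log(1/\eps))$.
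\end{remark}

\section{Uniformly stable methods need exponentially many parameters}

We now turn to the strong notion of stability and take $X=C[0,1]$. For $n\ge4$, let $Q:=2^{n+2}$, $q:=Q^3$, and
$$
\psi_n(s):=\frac1n\sum_{i=1}^n\med(0,\,2-2^is,\,1),\qquad s\ge0.
$$
This is a nonincreasing linear spline with values in $[0,1]$, and $\psi_n(2^{-i})=i/n$ for $0\le i\le n$. Let $K_n$ be the set of the functions
\begin{equation}\label{E:Kn}
F_{j,k}:=\psi_n\circ s_{j,k},\qquad s_{j,k}(x):=\saw{x}+\saw{jx}+\saw{kx}+\saw{qx},\qquad 1\le j,k\le q.
\end{equation}
The Fourier-like basis of \cite[\S6]{DDFHP} contains the functions $\mathcal C_j(x)=1-4\saw{jx}$. So $F_{j,k}$ is a fixed spline composed with a four-term sum from that basis, in which only two frequencies vary.

\begin{theorem}\label{T:exp}
We have $K_n\subset\Upsilon_1^{W_*,Cn}$. If a $\Gamma$-stable method with $N\ge2$ parameters has error at most $1/16$ on $K_n$, then
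\begin{equation}\label{E:exp}
\Gamma\ln N\ge cn.
\end{equation}
In particular, if $W\ge W_*$, $L\ge C$ and $\kappa\eps\le1/16$, then every $\Gamma$-stable method with $N\ge2$ parameters that is $(\kappa,\eps)$-near-best for $\Upsilon_1^{W,L}$ has $N\ge e^{cL/\Gamma}$.
\end{theorem}

For fixed $W$ and $\Gamma$ this growth is the true one. Indeed, linear interpolation at $\lceil\Lambda/\eps\rceil+1$ equally spaced points is $1$-stable and $(2,\eps)$-near-best. The lower bound also holds for the larger benchmark $\Upsilon^{W,L}$.

The proof uses two known results. Let $G$ be the $8$-regular multigraph on $(\Z/q\Z)^2$ in which $(j,k)$ is joined to
$$
(j\pm(2k+e),\,k)\quad\text{and}\quad(j,\,k\pm(2j+e)),\qquad e\in\{0,1\}.
$$
This is the expander of Margulis, Gabber and Galil. The second eigenvalue of its adjacency matrix is at most $5\sqrt2<8$ \cite[Theorem 8.2]{HLW}. Given this spectral gap, Naor's average John theorem \cite[Theorem 1 and \S1.2.1]{N} says that any points $z_v$, $v\in G$, of any normed space $Y$ of dimension $N\ge2$ satisfy
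\begin{equation}\label{E:Naor}
\operatorname*{average}_{u,v\in G}\|z_u-z_v\|_Y\le C\ln N\ \operatorname*{average}_{\{u,v\}\text{ an edge}}\|z_u-z_v\|_Y .
\end{equation}

\medskip
\noindent{\bf Proof of Theorem \ref{T:exp}:}
Each of the four sawtooth functions in \eqref{E:Kn} takes $O(n)$ instructions. So does $\psi_n$, if $s$ is doubled between consecutive terms. This proves the inclusion. We identify the vertices of $G$ with $\{1,\dots,q\}^2$.

\emph{Adjacent functions are close.} Let $j'=j\pm(2k+e)+lq$ with $1\le j'\le q$. Then $|l|\le3$. Since $\saw{\cdot}$ is even and subadditive,
$$
\saw{j'x}\le\saw{jx}+2\saw{kx}+\saw{x}+3\saw{qx},
$$
and so $s_{j',k}\le4s_{j,k}$. By symmetry, $s_u\le4s_v$ and $s_v\le4s_u$ for all adjacent $u,v$. The sum that defines $\psi_n(s)-\psi_n(2s)$ telescopes, and hence this difference lies in $[0,1/n]$. It follows that
\begin{equation}\label{E:close}
\|F_u-F_v\|\le2/n\qquad\text{for adjacent }u,v.
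\end{equation}

\emph{Typical functions are far apart.} Fix $u=(j,k)$. By Dirichlet's theorem there is an integer $1\le t\le Q^2$ with $\saw{jt/q}\le1/Q$ and $\saw{kt/q}\le1/Q$. At the point $x=t/q\le1/Q$ we have $\saw{qx}=0$, so $s_u(x)\le3/Q\le2^{-n}$ and $F_u(x)=1$.

Now let $v=(j',k')$ be uniformly distributed. Then $j'x$ modulo $1$ is uniformly distributed on a nontrivial subgroup of $\R/\Z$ whose order is a power of two. This subgroup is invariant under the shift by $1/2$. With probability at least $1/2$ we therefore have $\saw{j'x}\ge1/4$, and then $F_v(x)\le2/n\le1/2$. Thus
\begin{equation}\label{E:far}
\operatorname*{average}_{u,v\in G}\|F_u-F_v\|\ge1/4.
\end{equation}

Finally, let $a$ and $M$ have Lipschitz constants $\Gamma_1$ and $\Gamma_2$ for a norm $\|\cdot\|_Y$ on $\R^N$, where $\Gamma_1\Gamma_2\le\Gamma$. Put $z_v:=a(F_v)$. The error bound gives $\Gamma_2\|z_u-z_v\|_Y\ge\|F_u-F_v\|-1/8$. Averaging this and using \eqref{E:far}, \eqref{E:Naor} and \eqref{E:close}, we obtain
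$$
\frac18\le\Gamma_2\cdot C\ln N\cdot\frac{2\Gamma_1}{n},
$$
which is \eqref{E:exp}. The last assertion follows by taking $n=\lfloor L/C\rfloor$. \hfill$\Box$

\medskip
A stated aim of \cite{DDFHP} is to find compact classes on which networks do much better than other methods. The theorem gives such classes, with all stable methods as competitors.

\begin{corollary}
Let $1\ge\gamma_4\ge\gamma_5\ge\cdots$ be positive and tend to zero, and let $K:=\{0\}\cup\bigcup_{n\ge4}\gamma_nK_n$. This is a compact subset of $C[0,1]$. For large $L$, the set $\Upsilon_1^{W_*,L}$ approximates $K$ with error at most $\gamma_{\lceil cL\rceil}$. Every $\Gamma$-stable method with $N\ge2$ parameters has error at least $\frac1{16}\gamma_{\lceil C\Gamma\ln N\rceil}$ on $K$.
\end{corollary}

\noindent{\bf Proof:}
The sets $\gamma_nK_n$ are finite and shrink to $0$, so $K$ is compact. Those with $n\le cL$ are produced exactly, and the others are approximated by zero. For the lower bound, choose $n=\lceil C\Gamma\ln N\rceil\ge4$ with $C$ so large that \eqref{E:exp} fails. Rescaling the method by $\gamma_n$ does not change $\Gamma$, so Theorem \ref{T:exp} applies to $\gamma_nK_n$. \hfill$\Box$

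\medskip
For $\gamma_n=2^{-n}$ the two errors are $2^{-cL}$ and $N^{-C\Gamma}$. For $\gamma_n=n^{-r}$ they are of the orders $L^{-r}$ and $(\Gamma\ln N)^{-r}$.

\section{ReLU networks give near-best methods with polynomial stability}

By \eqref{E:exp}, a near-best method with polynomially many parameters must have $\Gamma$ at least of the order $L/\log L$. We now show that polynomial growth of $\Gamma$ is also enough.

\begin{theorem}\label{T:poly}
Let $X=C[0,1]$. There is a method $(a,M)$ with $N\le Ch^6$ parameters that is $(C,\eps)$-near-best for $\Upsilon_1^{W,L}$ and $Ch^3$-stable for the $\ell_\infty$ norm on $\R^N$. For every $z\in\R^N$, the function $M(z)$ is the output of a network of width $W_*$ and depth at most $Ch^6$. The parameters enter this network only as biases $\pm z_i$, and all its other weights are fixed.
\end{theorem}

The proof uses a Lipschitz substitute for Lemma \ref{L:list}, which is proved in the appendix.

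\begin{lemma}\label{L:lip}
Let $\cD\subset X$ be a nonempty set with at most $2^\ell$ elements, and let $r>0$. There are $J\le C\ell^4$ and functions $\lambda_{j,g}:X\to[0,1]$, $1\le j\le J$, $g\in\cD$, with Lipschitz constants at most $640\ell^2/r$, such that for every $f\in X$:

{\bf (i)} for each $j$, there is at most one $g$ with $\lambda_{j,g}(f)>0$;

{\bf (ii)} if $\lambda_{j,g}(f)>0$, then $\|f-g\|\le13r$;

{\bf (iii)} if $\dist(f,\cD)\le r$, then $\lambda_{j,g}(f)=1$ for some $j$ and $g$.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{T:poly}:}
Take $\cD$ from Proposition \ref{P:univ}. Let $r_s:=2^{-s}\Lambda$ for $0\le s\le s_1:=\lceil\log(\Lambda/\eps)\rceil$, and note that $s_1\le Ch$. Let $\lambda^s_{j,g}$ be the functions of Lemma \ref{L:lip} for $r=r_s$. The parameter vector $z$ consists of blocks $z^{s,j}\in\R^\ell$, so $N=(s_1+1)J\ell\le Ch^6$. We define $z=a(f)$ by
$$
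z^{s,j}_i:=79\,r_s\sum_{g\in\cD}\lambda^s_{j,g}(f)\,\big(2\beta_i(g)-1\big).
$$
By (i), this map is $C\ell^2$-Lipschitz into $\ell_\infty^N$.

For an arbitrary $z\in\R^N$, put
$$
t^{s,j}:=\big(\min_i|z_i^{s,j}|-r_s\big)_+,\qquad
\omega^{s,j}:=\sum_{i=1}^\ell4^{-i}\med(0,z_i^{s,j}/r_s,1).
$$
If $t^{s,j}>0$, then $\omega^{s,j}$ is the code of the string that records the signs of $z^{s,j}$. Starting with $F_{-1}:=0$, define functions of $x$ by
\begin{equation}\label{E:rec}
u_s:=F_{s-1}-39r_s,\qquad F_s:=\max_{j}\ \med\big(u_s,\ U(\cdot,\omega^{s,j}),\ u_s+t^{s,j}\big),
\end{equation}
and let $M(z):=F_{s_1}$.

\emph{Stability.} Each median in \eqref{E:rec} is $1$-Lipschitz in $u_s$. For fixed $u_s$ it is also $1$-Lipschitz in the block $z^{s,j}$. To see this, take two blocks at distance $\eta$, with values $t$ and $t'$, so that $|t-t'|\le\eta$. If $t,t'>0$ and the signs agree, the codes agree and the medians differ by at most $|t-t'|$. Otherwise we use that they differ by at most $\max\{t,t'\}$. This equals $|t-t'|$ if $tt'=0$, and it is at most $t+t'\le\eta$ if $t,t'>0$ and some sign differs. Hence $M$ is $(s_1+1)$-Lipschitz on all of $\R^N$, and the method is $Ch^3$-stable.

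\emph{Accuracy.} Let $z=a(f)$ and $d:=\dist(f,\cD)$. Since $t^{s,j}\le78r_s$, we always have
\begin{equation}\label{E:step}
\|F_s-F_{s-1}\|\le39r_s.
\end{equation}
If $d>\Lambda$, this gives $\|f-M(z)\|\le(d+\Lambda)+78\Lambda\le80d$.

Let $d\le\Lambda$, so that $\|f-F_{-1}\|\le2r_0$. We claim that $d\le r_s$ and $\|f-F_{s-1}\|\le26r_s$ imply $\|f-F_s\|\le13r_s$. Indeed, under these assumptions $f-65r_s\le u_s\le f-13r_s$. If $t^{s,j}=0$, the $j$-th median equals $u_s$. If $t^{s,j}>0$, then by (ii) the function $g=U(\cdot,\omega^{s,j})$ is within $13r_s$ of $f$. So $u_s\le g\le u_s+78r_s$, and the median is at most $g$. By (iii), there is a $j$ with $t^{s,j}=78r_s$, and for this $j$ the median equals $g$. This proves the claim.

Let $s$ be the last index with $d\le r_s$. By induction $\|f-F_s\|\le13r_s$, and \eqref{E:step} then gives $\|f-M(z)\|\le52r_s$. Since $r_s\le\max\{2d,\eps\}$, the error is at most $104\rho(f)$.

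\emph{Size.} We finally replace $z$ by $z/(79\Lambda)$. This puts the selected parameters in $[-1,1]$ and does not change the product of the Lipschitz constants. For each block, the program loads the $\ell$ parameters one at a time as constants. It accumulates $t^{s,j}/(79\Lambda)$ and $r_s\omega^{s,j}/(79\Lambda)$, rescales these two numbers, runs $U$, and updates the maximum in \eqref{E:rec}. This takes $O(h)$ instructions, and there are $O(h^5)$ blocks. \hfill$\Box$

\begin{remark}
We have not optimized the exponents in Theorem \ref{T:poly}. At fixed width and with $\eps=W^{-3L}$, our results place the price of continuity in $C[0,1]$ between $L^2$ and $L^{12}$, and we do not know the exact exponent. We also do not know whether the logarithm for $p>2$ in Theorem \ref{T:cont} is needed.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BG} Y. Bartal and L.-A. Gottlieb, Approximate nearest neighbor search for $\ell_p$-spaces $(2<p<\infty)$ via embeddings, \emph{Theoret. Comput. Sci.} 757 (2019), 27--35.

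\bibitem{BHLM} P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, \emph{J. Mach. Learn. Res.} 20 (2019), no. 63.

\bibitem{BL} Y. Benyamini and J. Lindenstrauss, \emph{Geometric Nonlinear Functional Analysis}, Vol. 1, Amer. Math. Soc., 2000.

\bibitem{CDPW} A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk, Optimal stable nonlinear approximation, \emph{Found. Comput. Math.} 22 (2022), 607--648.

\bibitem{DDFHP} I. Daubechies, R. DeVore, S. Foucart, B. Hanin and G. Petrova, Nonlinear approximation and (deep) ReLU networks, \emph{Constr. Approx.} 55 (2022), 127--172. Section numbers refer to arXiv:1905.02199.

\bibitem{DHP} R. DeVore, B. Hanin and G. Petrova, Neural network approximation, \emph{Acta Numer.} 30 (2021), 327--444.

\bibitem{DHM} R. DeVore, R. Howard and C. Micchelli, Optimal nonlinear approximation, \emph{Manuscripta Math.} 63 (1989), 469--478.

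\bibitem{E} R. Engelking, \emph{Dimension Theory}, North-Holland, 1978.

\bibitem{Ha} D. Haussler, Decision theoretic generalizations of the PAC model for neural net and other learning applications, \emph{Inform. and Comput.} 100 (1992), 78--150.

\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, \emph{Bull. Amer. Math. Soc.} 43 (2006), 439--561.

\bibitem{KKV} P. Kainen, V. K\r{u}rkov\'a and A. Vogt, Approximation by neural networks is not continuous, \emph{Neurocomputing} 29 (1999), 47--56.

\bibitem{M} J. Matou\v{s}ek, \emph{Lectures on Discrete Geometry}, Springer, 2002.

\bibitem{MPX} G. Miller, R. Peng and S. C. Xu, Parallel graph decompositions using random shifts, \emph{Proc. SPAA}, 2013.

\bibitem{N} A. Naor, An average John theorem, \emph{Geom. Topol.} 25 (2021), 1631--1717. Numbers refer to arXiv:1905.01280.

\bibitem{OSB} W. Ou, P. Schenkel and H. B\"olcskei, Three quantization regimes for ReLU networks, arXiv:2405.01952.

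\bibitem{PW} G. Petrova and P. Wojtaszczyk, Lipschitz widths, \emph{Constr. Approx.} 57 (2023), 759--805.

\bibitem{S} J. W. Siegel, Sharp lower bounds on the manifold widths of Sobolev and Besov spaces, arXiv:2402.04407.

\bibitem{SX} J. W. Siegel and J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, arXiv:2101.12365.

\bibitem{SS} H. Siegelmann and E. Sontag, On the computational power of neural nets, \emph{J. Comput. System Sci.} 50 (1995), 132--150.

\bibitem{VYS} G. Vardi, G. Yehudai and O. Shamir, Width is less important than depth in ReLU neural networks, \emph{Proc. COLT}, 2022.

\bibitem{Y} D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, \emph{Proc. COLT}, 2018.

\bibitem{YZ} D. Yarotsky and A. Zhevnerchuk, The phase diagram of approximation rates for deep neural networks, \emph{Proc. NeurIPS}, 2020.

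\end{thebibliography}

\section{Appendix}

\subsection{Proof of Proposition \ref{P:univ}}

Storing a stack in a real number goes back to \cite{SS}, and a whole layer is stored in one neuron in \cite{VYS}. We need a version with bounded weights and a constant cost per bit.

Let $P$ be the least power of two with $P\ge4\Lambda$, and let $b:=\lceil\log(P^3/\eps)\rceil$. Then $\ell:=(b+1)\,n(W,L)\le Ch$. A \emph{word} is an element of $[0,1/4]\cap2^{-b}\Z$. Each of the following operations takes $O(b)$ instructions.

\emph{Rounding.} Let $y\in[0,1]$ and $t:=2^by$, and suppose that the fractional part $\{t\}$ is at most $1-2^{-b}$. This holds in particular if $y\in2^{-2b}\Z$. Put $v(t):=2\saw{t/2}$ and $\zeta:=2^b(v(t+2^{-b})-v(t))$. If $\lfloor t\rfloor$ is even, then $\zeta=1$ and $v(t)=\{t\}$. If it is odd, then $\zeta=-1$ and $v(t)=1-\{t\}$. Hence
$$
2^{-b}\lfloor2^by\rfloor=y-2^{-b}\,\big|v(t)-(1-\zeta)/2\big|.
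$$

\emph{Stacks.} Words $y_0,y_1,\dots,y_m$ are stored as $Y=\sum_jy_j2^{-bj}\le1/3$. If $Y'$ stores $y_1,\dots,y_m$, then $2^bY-Y'$ is an integer, so
$$
Y'=\saw{2^bY},\qquad y_0=Y-2^{-b}Y'.
$$
This removes the first word, and $Y=y_0+2^{-b}Y'$ inserts one. The same formulas with $2$ in place of $b$ remove the first bit from a code $\omega(\beta)$ in $O(1)$ instructions.

\emph{Multiplication.} A group of $b+1$ bits represents the weight $w=-1+\sum_{i=0}^b\beta_i2^{-i}\in[-1,1]$. Every number in $[-1,1]$ is within $2^{-b}$ of such a weight. For a word $y$, the product
$$
wy=-y+\sum_{i=0}^b2^{-i}(y+\beta_i-1)_+
$$
is accumulated while the bits are removed from the code.

A string $\beta\in\{0,1\}^\ell$ lists the weights of a network in the order in which they will be used. We imitate this network with the input and all activations divided by $P$, treating each bias as a weight applied to the word $1/P$. Suppose first that we are given a word in $[0,1/P]$ within $2^{-b}$ of $x/P$. The current layer is kept in a stack. For each neuron of the next layer, the program copies this stack, removes its words one by one, multiplies them by their weights, and adds the products and the bias. The sum lies in $2^{-2b}\Z$. Its positive part is rounded down and inserted into a new stack. By induction the values in layer $l$ are at most $(W+1)^l/P\le1/4$, so they are words. The sum for the output neuron is multiplied by $P$ and returned. The total number of instructions is $O(b\,n(W,L))=O(h)$.

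Let $S\in\Upsilon_1^{W,L}$ have weights within $2^{-b}$ of those listed in $\beta$. Let $e_l$ be the largest difference between the computed values in layer $l$ and the scaled activations of $S$. Then $e_0\le2^{-b}$ and
$$
e_{l+1}\le We_l+\tfrac14(W+1)2^{-b}+2^{-b}\le We_l+(W+1)2^{-b}.
$$
So $e_l\le(W+1)^{l+1}2^{-b}$, and the returned value is within $Pe_{L+1}\le P^32^{-b}\le\eps$ of $S(x)$.

To obtain the initial word, apply the rounding formula to the three numbers $x/P+i2^{-b}/3$, $i=0,1,2$. Since $2^{-b}<1/3$, at least two of them satisfy its hypothesis, and these give words of the required kind. Run the above program on all three results, each time with a fresh copy of the code. Let $U$ be the median of the three outputs, truncated to $[-\Lambda,\Lambda]$. Then $|U(x,\omega(\beta))-S(x)|\le\eps$ for all $x\in[0,1]$. For each $S$ there is a suitable $\beta$, and for each $\beta$ there is a suitable $S$. \hfill$\Box$

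\subsection{Lemma \ref{L:sketch}, Case $2<p<\infty$}

By Bourgain's embedding theorem and the Johnson--Lindenstrauss lemma (see \cite[Chapter 15]{M}), there is a $C\ell$-Lipschitz map from $\cD$ into a Euclidean space of dimension at most $C\ell$ that does not decrease distances. Extend each coordinate to $X$ with the same Lipschitz constant. This gives \eqref{E:psi} with $\theta=1$ and $K\le C\ell^{3/2}$, and hence a $C\ell^{3/2}$-sketch of length at most $C\ell$. It now suffices to apply the following claim $O(\log\ell)$ times. The idea of repeatedly recentering the Mazur map comes from nearest neighbor search \cite{BG}.

\medskip
\noindent{\bf Claim.} \emph{There is $R_p$ such that an $R$-sketch $\phi$ with $R\ge R_p$ becomes an $R/2$-sketch when $C_p\ell$ suitable coordinates are appended.}

\medskip
The Mazur map $\mu(u):=|u|^{p/2}\operatorname{sign}u$ is a uniform homeomorphism from the unit ball of $L_p$ onto that of $L_2$ \cite[Chapter 9]{BL}. So there are $\eta,\delta\in(0,1)$, depending only on $p$, such that on the unit ball
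$$
\|\mu(u)-\mu(u')\|_{L_2}\le7\eta\ \Longrightarrow\ \|u-u'\|\le\tfrac1{10},\qquad
\|u-u'\|\le\delta\ \Longrightarrow\ \|\mu(u)-\mu(u')\|_{L_2}\le\eta.
$$
Let $R_p:=8/\delta$. Take a continuous partition of unity $(\chi_g)$ on $\phi(X)$ with $\chi_g=0$ outside $O_g$, and put
$$
m(z):=\sum_g\chi_g(z)\,g,\qquad u(f):=\frac{f-m(\phi(f))}{R\rho(f)}.
$$
By \eqref{E:Og}, $m(\phi(f))$ is a convex combination of elements of $\cD$ within $R\rho(f)$ of $f$. In particular $\|u(f)\|\le1$.

Since $L_p$ has type $2$, Maurey's lemma (see \cite[\S2]{SX}) gives an average $\bar g$ of $k$ of these elements with $\|m(\phi(f))-\bar g\|\le C_pk^{-1/2}R\rho(f)$. Fix $k$, depending only on $p$, with $C_pk^{-1/2}\le\delta/8$. If $g\in\cD$ is nearest to $f$, then $u(f)$ is within $\delta/4$ of $(g-\bar g)/(R\rho(f))$. There are at most $2^{(k+1)\ell}$ vectors $g-\bar g$, so $u(X)$ lies within $\delta/4$ of that many segments of length at most $2$. Consequently $u(X)$ has a $\delta$-net $F\subset u(X)$ with $\log\#F\le C_p\ell$.

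Let $\psi$ be the map (JLK) for $\mu(F)$. We show that the continuous map
$$
\tilde\phi:=(\phi,\ \rho,\ \psi\circ\mu\circ u)
$$
is an $R/2$-sketch. Fix $f_0\in X$ and a nearest point $g_0\in\cD$. Write $u=u(f)$ and $u_0=u(f_0)$, and let $v,v_0\in F$ be within $\delta$ of $u,u_0$. If $|\psi(\mu(u))-\psi(\mu(u_0))|<\eta$, then
$$
\|\mu(v)-\mu(v_0)\|_{L_2}\le|\psi(\mu(v))-\psi(\mu(v_0))|\le5\eta.
$$
Hence $\|\mu(u)-\mu(u_0)\|_{L_2}\le7\eta$, and so $\|u-u_0\|\le1/10$. Now
$$
f-f_0=R\rho(f)(u-u_0)+\big[m(\phi(f))-m(\phi(f_0))+R(\rho(f)-\rho(f_0))u_0\big].
$$
When $\tilde\phi(f)$ is close enough to $\tilde\phi(f_0)$, the bracket has norm at most $\eps$, and $\rho(f_0)\le2\rho(f)$. Since $R\ge8$, we then have
$$
\|f-g_0\|\le\tfrac1{10}R\rho(f)+\eps+\rho(f_0)\le\big(\tfrac1{10}R+3\big)\rho(f)\le\tfrac12R\rho(f).
$$
This proves the claim. \hfill$\Box$

\subsection{Proof of Lemma \ref{L:lip}}

We first smooth the distances from $f$ to the points of $\cD$, so that they can be described accurately with few bits. We then use the exponential shifts of Miller, Peng and Xu \cite{MPX}. By scaling we may assume $r=1$. Let $X_2:=\{f:\dist(f,\cD)\le2\}$.

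\emph{Smoothed distances.} For $f\in X_2$ and $g\in\cD$, put
$$
w_g(f):=\big(e^{-\ell\|f-g\|}-e^{-4\ell}\big)_+,\qquad Z(f):=\sum_gw_g(f)\ge e^{-2\ell}-e^{-4\ell}\ge e^{-3\ell}.
$$
Let $\pi_f$ be the probability vector $(w_g(f)/Z(f))_g$, and let
$$
d_g(f):=\sum_{g'\in\cD}\pi_f(g')\,\|g'-g\|.
$$
Since $\pi_f$ is supported within distance $4$ of $f$,
\begin{equation}\label{E:dg}
\big|d_g(f)-\|f-g\|\big|\le4.
\end{equation}

We claim that $d_g$ is $40\ell$-Lipschitz on $X_2$. Let $\eta:=\|f-f'\|$. For $\eta>1/\ell$ the claim follows from \eqref{E:dg}. For $\eta\le1/\ell$ we have $|w_g(f)-w_g(f')|\le2\ell\eta\,(w_g(f)+e^{-4\ell})$. The sum of these bounds over $g$ is at most $4\ell\eta Z(f)$, so $\|\pi_f-\pi_{f'}\|_{\ell_1}\le8\ell\eta$. In the identity
$$
d_g(f)-d_g(f')=\sum_{g'}\big(\pi_f(g')-\pi_{f'}(g')\big)\big(\|g'-g\|-\|f-g\|\big),
$$
the second factor has modulus at most $5$ in every nonzero term. This proves the claim.

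Next draw $k$ independent points $g_1,\dots,g_k$ from $\pi_f$. For each $g$, the variables $\|g_i-g\|$ have mean $d_g(f)$ and lie in an interval of length $8$. By Hoeffding's inequality and a union bound over $g$, for $k=\lceil C\ell^3\rceil$ some outcome satisfies
\begin{equation}\label{E:sample}
|d_g(f)-v_g|\le\frac1{16\ell}\quad\text{for all }g\in\cD,\qquad\text{where }v_g:=\frac1k\sum_{i=1}^k\|g_i-g\|.
\end{equation}
There are at most $2^{k\ell}$ vectors $v$ of this form.

\emph{Random shifts.} Let $\xi=(\xi_g)_{g\in\cD}$ have independent exponential entries of mean $1/\ell$. Call $\xi$ \emph{good for $v$} if $\max_g\xi_g\le3$ and one of the numbers $\xi_g-v_g$ exceeds all the others by more than $1/(4\ell)$.

For every real $s$ we have $\Pr(\xi_g>s+\frac1{4\ell})\ge e^{-1/4}\Pr(\xi_g>s)$. Conditioning on the other entries shows that the probability that $g$ wins by this margin is at least $e^{-1/4}$ times the probability that $g$ wins. Summing over $g$, we find that the margin condition has probability at least $e^{-1/4}$. Also $\Pr(\max_g\xi_g>3)\le2^\ell e^{-3\ell}\le e^{-2}$. So $\xi$ is good for $v$ with probability at least $e^{-1/4}-e^{-2}>1/2$. By a union bound, there are $J:=k\ell$ vectors $\xi^1,\dots,\xi^J$ such that, for every $v$ as in \eqref{E:sample}, one of them is good for $v$.

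\emph{The functions $\lambda_{j,g}$.} Put $\lambda_{j,g}(f):=0$ if $f\notin X_2$ or $\max_{g'}\xi^j_{g'}>3$. Otherwise let
$$
\Delta_{j,g}(f):=\xi^j_g-d_g(f)-\max_{g'\ne g}\big(\xi^j_{g'}-d_{g'}(f)\big),\qquad
\lambda_{j,g}(f):=\big(\min\{1,\ 8\ell\,\Delta_{j,g}(f),\ 2-\dist(f,\cD)\}\big)_+,
$$
where $\Delta_{j,g}=+\infty$ if $\cD$ has one element. These functions are $640\ell^2$-Lipschitz on $X_2$. The last entry of the minimum makes them so on all of $X$.

Property (i) holds because $\Delta_{j,g}(f)>0$ for at most one $g$. If $\lambda_{j,g}(f)>0$ and $g'\in\cD$ is nearest to $f$, then $d_g(f)\le d_{g'}(f)+3\le9$ by \eqref{E:dg}. Hence $\|f-g\|\le13$, which is (ii). Finally, let $\dist(f,\cD)\le1$. Take $v$ as in \eqref{E:sample} and a vector $\xi^j$ that is good for $v$. The winning $g$ has $\Delta_{j,g}(f)\ge\frac1{4\ell}-\frac2{16\ell}=\frac1{8\ell}$, so $\lambda_{j,g}(f)=1$. This is (iii). \hfill$\Box$

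\end{document}
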